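# The Cycling Time of the Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When finitely many integer patterns are presented in cyclic order, the perceptron algorithm either stops or enters a cycle, and thereby decides whether the patterns are linearly separable. We determine how long this takes for Boolean patterns in dimension $n$. The worst case is $n^{(1/4+o(1))n^2}$ iterations, compared with at most $n^{(1+o(1))n}$ when a solution exists. The cycle itself can be this long. We also show that with real patterns the algorithm can carry out any bounded piecewise translation, so that cycling is undecidable already in the plane.

## 1 Introduction

Given a finite set $V\subset\mathbb R^n$, the perceptron algorithm searches for a vector $x$ with $vx>0$ for all $v\in V$. If there is one, $V$ is *separable*. To *present* $v$ means to replace $x$ by $x+v$ if $vx\le0$. In that case we say that $v$ *fires*, and count one *iteration*. The successive weight vectors $x_{(0)}=0,x_{(1)},\dots$ form a *$V$-chain*. Two classes of patterns $V^+,V^-\subset\mathbb R^{n-1}$ give the set

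$$V=\{(u,1):u\in V^+\}\cup\{-(u,1):u\in V^-\}.$$

We call $V$ *binary* if the patterns lie in $\{0,1\}^{n-1}$, and *bipolar* if they lie in $\{-1,1\}^{n-1}$.

For separable binary and bipolar sets, [Sundgot and Gulliksen] show that $n^{(1+o(1))n}$ iterations suffice and that $n^{\Omega(n)}$ may be needed. The size of the weights is determined in [Håstad, 1994] and [Alon and Vu, 1997].

For non-separable sets, the basic fact is that every $V$-chain is bounded. This is the Cycling Theorem of [Minsky and Papert, 1969] and [Block and Levin, 1970]. With integer patterns the weights must therefore repeat, and a repetition proves that $V$ is not separable. We ask how long one has to wait.

**DEFINITION 1.** *Let $V$ be ordered as a list $v_1,\dots,v_m$ of integer vectors. A pass presents $v_1,\dots,v_m$ in turn. The cyclic algorithm repeats passes, starting from $0$. Let $y_t$ be the weight vector after $t$ passes, and let $p$ be the least index with $y_p\in\{y_0,\dots,y_{p-1}\}$. The cycling time $i_{\rm cyc}$ is the number of iterations in the first $p$ passes.*

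Our main result is that, both for binary and for bipolar sets in $\mathbb R^n$,

$$\max i_{\rm cyc}=n^{(\frac14+o(1))n^2}.\tag{1}$$

The same formula holds for the longest period, and for the longest wait until any weight vector recurs.

Explicit forms of the Cycling Theorem are given in [Sundgot and Gulliksen], [Amaldi and Hauser, 2005], [Czerwiński et al., 2026] and [Harks, 2026]. They concern the size of the weights. For Boolean patterns the first and third give $\|x_{(i)}\|\le n^{O(n^2)}$, and hence $i_{\rm cyc}\le n^{O(n^3)}$. We know of no earlier lower bound beyond the $n^{\Omega(n)}$ of the separable case.

In section 2 we prove the upper bound in (1). In sections 3 and 4 we prove the lower bound, by making the weight vector count through a very large box. In section 5 we consider real patterns.

We borrow two ideas for the lower bound. Ill-conditioned Boolean matrices are the source of large weights in the papers on the separable case. Programming a learning algorithm through its examples appears in [Chatziafratis et al., 2019], for online gradient descent with real examples. The difficulty here is that almost all coordinates are needed to generate large weights, while the same coordinates must also store the count.

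| SYMBOL | DESCRIPTION |
|---|---|
| $uv$ | inner product of $u$ and $v$ |
| $\mathrm{proj}(x,G)$ | orthogonal projection of $x$ on the subspace $G$ |
| $\mathrm{dist}(x,G)$ | distance from $x$ to $G$ |
| $E_k$ | the vector of $k$ ones |

## 2 Upper bound of $i_{\rm cyc}$

In this section $V$ is a binary or bipolar set of $m$ vectors, $n\ge2$, and $R=\sqrt n$.

We first bound the weights. As in [Sundgot and Gulliksen] and [Amaldi and Hauser, 2005], we use an invariant intersection of cylinders. We let the radii depend on lattice determinants.

**LEMMA 2.** *Every $V$-chain satisfies $\|x_{(i)}\|\le R(3R)^n$.*

*Proof.* Let $G$ range over the spans of subsets of $V$. Let $\det G$ be the determinant of the lattice $G\cap\mathbb Z^n$, with $\det\{0\}=1$. Then $1\le\det G\le R^{\dim G}$. Put

$$C_G=\frac{R(3R)^{\dim G}}{\det G}\ge R,\qquad \Phi(x)=\max_G\{\mathrm{dist}(x,G)^2+C_G^2\}.$$

Since $\|x\|^2\le\Phi(x)$ and $\Phi(0)\le R^2(3R)^{2n}$, it suffices to show that $\Phi$ never increases. Let $vx\le0$ and $y=x+v$, and let $G$ attain the maximum at $y$. We show that $\mathrm{dist}(x,G)\ge\mathrm{dist}(y,G)$.

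This is clear if $v\in G$. Otherwise write $v=\mathrm{proj}(v,G)+he$, where $\|e\|=1$ and $0<h\le R$, and let $G'=\mathrm{Span}(G,v)$. Then $\det G'\le h\det G$, so $C_{G'}\ge3RC_G/h$. Comparing $G$ with $\{0\}$ and with $G'$ in the maximum gives

$$\|\mathrm{proj}(y,G)\|\le C_G,\qquad (ey)^2\ge C_{G'}^2-C_G^2\ge 8R^2C_G^2/h^2.$$

On the other hand $vy\le R^2$, so $h(ey)\le R^2+RC_G\le2RC_G$. Hence $ey<0$, and

$$\mathrm{dist}(x,G)^2=\mathrm{dist}(y,G)^2-2h(ey)+h^2\ge \mathrm{dist}(y,G)^2.\qquad\square$$

Let $V_0$ consist of the vectors which have a positive coefficient in some relation $\sum_{v\in V}\lambda_vv=0$ with all $\lambda_v\ge0$.

**LEMMA 3.** *$\mathrm{Span}(V_0)$ has a basis $b_0,\dots,b_{r-1}\in V_0$ with the following property. If $M\ge0$ and $vx\ge-M$ for all $v\in V$, then $b_jx\le M(n+1)^2R^j$ for all $j$.*

*Proof.* Suppose that $b_0,\dots,b_{j-1}$ have been chosen and span $G\ne\mathrm{Span}(V_0)$. Every non-negative relation is a sum of non-negative relations with minimal support. So there is a minimal dependent set $C\subset V_0$, not contained in $G$, with $\sum_{v\in C}\lambda_vv=0$ and all $\lambda_v>0$. Let $b_j$ be a vector in $C\setminus G$ with the largest coefficient, and scale this coefficient to 1.

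The set $C\cap G$ consists of at most $j$ independent integer vectors. Its Gram determinant is at least 1, so each member has distance at least $R^{1-j}$ from the span of the others. Also $|C|\le n+1$, so

$$\Big\|\sum_{v\in C\cap G}\lambda_vv\Big\|=\Big\|\sum_{v\in C\setminus G}\lambda_vv\Big\|\le(n+1)R.$$

Thus every coefficient is at most $(n+1)R^j$, and $b_jx=-\sum_{v\in C\setminus\{b_j\}}\lambda_v(vx)\le M(n+1)^2R^j$. □

**THEOREM 4.** *For every ordering of $V$,*

$$i_{\rm cyc}\le n^{n^2/4}(mn)^{O(n)}\le n^{n^2/4}\,2^{O(n^2)}.$$

*Proof.* An iteration changes $\|x\|^2$ by $\|v\|^2-2|vx|$. Hence the sum of $|vx|$ over the iterations in the first $p$ passes is at most $mnp/2$.

Call $y_t$ *good* if $vy_t\ge-2mn$ for all $v\in V$. One iteration changes each $vx$ by at most $n$. So if $y_t$ is not good, some vector fires in the next pass with $|vx|>mn$. It follows that at least half of the distinct vectors $y_0,\dots,y_{p-1}$ are good.

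By Farkas' lemma, the system $uv\ge0$ $(v\in V_0)$, $uv\ge1$ $(v\in V\setminus V_0)$ has a solution $u$. By Cramer's rule it has one of length at most $n^{O(n)}$. Among the first $i$ iterations at most $ux_{(i)}$ use $V\setminus V_0$, and this is at most $n^{O(n)}$ by Lemma 2. So the component of $y_t$ orthogonal to $\mathrm{Span}(V_0)$ takes at most $n^{O(n)}$ values.

The other component is determined by the integers $b_jy_t$. By Lemma 3, the number of good vectors is therefore at most

$$n^{O(n)}\prod_{j=0}^{n-1}5mn(n+1)^2n^{j/2}\le n^{n^2/4}(mn)^{O(n)}.$$

Finally, $i_{\rm cyc}\le mp$ and $m\le2^n$. □

## 3 Lower bound of $i_{\rm cyc}$

**THEOREM 5.** *For each $\varepsilon>0$ there is a constant $C$ such that the following holds for all large $n$, in both the binary and the bipolar case. There is a non-separable ordered set $V\subset\mathbb R^n$ of at most $n^C$ distinct vectors, with $V^+\cap V^-=\emptyset$, on which the cyclic algorithm satisfies*

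$$x_{(i)}=x_{(j)},\ i<j\quad\Longrightarrow\quad j-i\ge n^{(\frac14-\varepsilon)n^2}.$$

The proof of Theorem 4 suggests a counter whose $j$th digit has about $n^{j/2}$ values. We divide the coordinates into $L$ blocks. Each block serves alternately as a store of digits, and as an amplifier which gives access to the larger digits of the later blocks. In this section an external controller directs the process. In section 4 we replace it by a fixed list of patterns.

Fix $L\ge3$ and let $k$ be large. Constants in $O(\cdot)$ may depend on $L$. A quantity is *small* if its absolute value is at most $k^{O(1)}$.

We use the following theorem of [Alon and Vu, 1997]: the largest absolute value of an entry in the inverse of an invertible $k\times k$ matrix of 0's and 1's is $k^{(1/2+o(1))k}$.

**LEMMA 6.** *There are integers $k\le h\le k'=k+o(k)$ and vectors $a_0,\dots,a_h\in\mathbb Z^{k'}$ such that $a_1,\dots,a_h$ are independent and*

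$$a_0=\sum_{i=1}^h\mu_ia_i,\qquad \Gamma:=|\mu_1|=k^{(\frac12+o(1))k}.$$

*They can be chosen with components $0,1$ (the binary case), or with components $\pm1$ and component sum zero (the bipolar case).*

*Proof.* In the binary case take the rows of an extremal matrix, suitably ordered, and let $a_0$ be a suitable unit vector.

For the bipolar case, replace each of these vectors $a$ by $2(a,0)-E_{k+1}$, and adjoin $a_{k+1}=-E_{k+1}$. This preserves independence, and $a_0$ is still a combination of the others with the same $\mu_1$. By Hoeffding's inequality, some choice of signs for the coordinates makes all component sums at most $k^{2/3}$ in absolute value. Append $r=k^{2/3}+O(1)$ coordinates, with $k+1+r$ even. Fill them with $\pm1$ so that each vector has sum zero and has both signs in the new coordinates.

The relation now fails only by a vector of sum zero supported on the new coordinates. Permuting the new components of $a_2$ gives vectors whose differences from $a_2$ span all such vectors. Adjoin $r-1$ of them whose differences form a basis. This restores the relation and preserves both independence and $\mu_1$. □

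Consider integer vectors $x$ made up of *blocks* in $\mathbb Z^{k'}$ and of single coordinates called *scalars*. A *form* is a non-zero vector $f$ of this kind which vanishes on all blocks, except that it may equal some $\pm a_i$ on one block. We identify $f$ with the function $x\mapsto fx$. Let $\gamma$ be a small positive integer, to be chosen in section 4, and let $\hat f$ be $f$ with its block part multiplied by $\gamma$.

**DEFINITION 7.** *A procedure consists of a finite set of forms and a controller. The controller is a deterministic Turing machine with $O(1)$ states, a read-only table of small length, and a work tape of $O(k\log k)$ bits. Initially $x=0$. The controller has access to $x$ only through requests $(f,c)$, where $f$ is one of the forms and $c\in\mathbb Z$. If $fx\le c$, the request fires and $\hat f$ is added to $x$. The controller is told whether it fired.*

*The procedure has range $N$ if $|c|\le N$ in all requests, and $fx\ge-N$ at all times for all its forms. It has gap $T$ if the controller gives a signal infinitely often, with at least $T$ requests between consecutive signals.*

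The condition $fx\ge-N$ will later allow us to switch off a form by adding a bias. Put

$$N_0=\gamma k^5,\qquad \Delta=\lfloor\Gamma/k^3\rfloor.$$

The next lemma is the main step.

**LEMMA 8.** *Let $0\le l<L$. Suppose that a procedure has $J=O(k)$ forms, range $N_0\Delta^{l+1}$ and gap $T$. Then there is a procedure with one more block and four more scalars, which has $J+2h+8$ forms, range $N_0\Delta^l$ and gap $T\Delta^{lk}$. Its new coefficients are $O(J^2)$ and do not depend on $\gamma$.*

*Proof.* Put $N=N_0\Delta^l$ and $Z=N\Delta$. Let $x$ be the old vector and $f_1,\dots,f_J$ the old forms. Introduce a block $y$ and scalars $z,s_1,s_2,s_3$. Put

$$\alpha=2J+3,\qquad(\alpha_1,\alpha_2,\alpha_3)=(\alpha,\alpha^2,2\alpha^2),\qquad\theta_j=2j+1,$$

$$\ell_j=z-2\theta_js_1+(\theta_j^2-2)s_2+4\alpha^2(s_2-s_3).$$

The forms of the new procedure are

$$\pm a_iy\quad(1\le i\le h),\qquad\pm(z-a_0y),\tag{2}$$

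$$z-s_i,\qquad\alpha_is_i-z\quad(1\le i\le3),\tag{3}$$

$$f_jx+\ell_j\quad(1\le j\le J).\tag{4}$$

Throughout we shall have $|z|\le5\alpha^2Z\le N\Gamma/4$.

*(a) Moving $z$.* The block $y$ always lies in $\mathrm{Span}(a_1,\dots,a_h)$. Define $w$ in this span by $a_1w=1/\mu_1$ and $a_iw=0$ for $i\ge2$. Then $a_0w=1$. Call

$$\max_{0\le i\le h}|a_i(y-zw)|$$

the *error*, and put $B=\gamma hk'$. While the error is at most $5B$, the forms (2) have absolute value at most $N/4+5B\le N/2$. Each of them can then be fired at will, using $c=N$.

An error of at most $3B$ can be reduced to at most $B$ as follows. Write $zw-y=\gamma\sum_{i\ge1}\xi_ia_i$, and let $S=1+\lfloor\max|\xi_i|\rfloor$. For $t=1,\dots,S$ and then for each $i$, add

$$\big(\lfloor t\xi_i/S\rfloor-\lfloor(t-1)\xi_i/S\rfloor\big)\gamma a_i$$

to $y$. Each addition takes at most one firing. At all times $y$ differs from a point on the segment between its initial value and $zw$ by $\gamma\sum\delta_ia_i$, where $|\delta_i|\le2$. So the error stays at most $5B$. At the end that point is $zw$ and $|\delta_i|<1$, so the error is at most $B$.

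To move $z$ by $\pm1$, fire $\pm(z-a_0y)$ and then reduce the error. A firing of (3) or (4) also changes $z$ by $\pm1$, and we always move it back at once in this way. In either case the error before the reduction is at most $B+\gamma k'+2\le3B$. We may therefore treat $z$ as a variable which the controller moves in unit steps and which other firings leave unchanged.

The controller keeps track of $z,s_1,s_2,s_3$ and of $a_1y,\dots,a_hy$. Since $a_2y,\dots,a_hy$ are small, this takes $O(k\log k)$ bits. It recomputes each $\xi_i$ when needed from a saved copy of these numbers, using the inverse Gram matrix of $a_1,\dots,a_h$ in its table. All numerators and denominators have $O(k\log k)$ bits.

*(b) Moving $s_1,s_2,s_3$.* After each upward step of $z$, fire each $\alpha_is_i-z$ until it is non-negative, using $c=-1$. After each downward step, do the same with each $z-s_i$. These firings change $s_i$ by $\alpha_i$ and $-1$ respectively.

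Compare this with the *ideal motion*, in which $s_i$ is replaced by $\max(s_i,z/\alpha_i)$ on the way up and by $\min(s_i,z)$ on the way down. (This is a version of the play operator of hysteresis theory.) If the actual and ideal values of $s_i$ differ by at most $d$, where $d\ge\alpha_3$, this remains true after each step.

Start at the *home position* $(z,s_1,s_2,s_3)=(Z,Z,Z,Z)$, raise $z$ to $4\alpha^2Z$, and lower it to $Z$. In units of $Z$, the ideal motion is the closed polygon with vertices

$$\begin{gathered}(1,1,1,1),\quad(\alpha,1,1,1),\quad(\alpha^2,\alpha,1,1),\quad(2\alpha^2,2\alpha,2,1),\\(4\alpha^2,4\alpha,4,2),\quad(4\alpha,4\alpha,4,2),\quad(4,4,4,2),\quad(2,2,2,2).\end{gathered}$$

The values of $\ell_j$ at the first, third and sixth vertices are

$$(\theta_j-1)^2-2,\qquad(\alpha-\theta_j)^2-2,\qquad4\alpha+4(\theta_j^2-2)+8\alpha(\alpha-\theta_j).$$

These are at least 2, since $3\le\theta_j\le\alpha-2$. The value at each other vertex is at least one of the first two numbers. Hence every $\ell_j$ is at least $2Z$ on the polygon.

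The procedure begins by raising $z$ from 0 to $4\alpha^2Z$ and lowering it to $Z$. During this ascent $x=0$, and the ideal motion follows the ray to the fifth vertex, where all $\ell_j\ge0$. The downward rule is exact, so every descent from $4\alpha^2Z$ to $Z$ ends exactly at home.

*(c) Carrying out an old request $(f_j,c)$.* From home, raise $z$ to $\alpha\theta_jZ$. Then lower $z$, and after each step make the request $(f_jx+\ell_j,0)$. Stop when it fires, or when it has been made with $\ell_j=-c$. Finally raise $z$ to $4\alpha^2Z$ and return home.

The single firing of (4) changes each $s_i$ by $O(k^2)$. So throughout, the forms (3) and all the $\ell_i$ are within $O(k^4)$ of their ideal values. Recall that $Z\ge N\ge k^5$.

During the detour from the polygon, as long as $z\ge\theta_j^2Z$, the ideal position is $(z,\theta_jZ,Z,Z)$. There

$$\ell_i=(z-\theta_j^2Z)+\big((\theta_i-\theta_j)^2-2\big)Z.\tag{5}$$

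Thus the actual $\ell_j$ starts above $Z$, decreases in unit steps, and would pass $-Z$ before $z$ reached $\theta_j^2Z$. Since $|c|\le Z$ and $f_jx\ge-Z$, a firing occurs if and only if $f_jx\le c$. It adds $\hat f_j$ to $x$. So the old request has been carried out correctly.

We check the range. The forms (3) are non-negative in the ideal motion. On the polygon all forms (4) are positive, because $f_ix\ge-Z$. By (5) the same holds on the detour for $i\ne j$. The $j$th form is non-negative until the descent stops. After that, neither $f_jx$ nor the ideal value of $\ell_j$ decreases before the polygon is rejoined. Hence all forms (3) and (4) stay above $-O(k^4)\ge-N$. This also holds during the initial motion in (b).

*(d) Counting.* The new controller runs the old one, carries out its requests by (c), and repeats its signals. After each old request it performs the following count at home.

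Let $y^*$ be the present value of $y$, and let $D=\Delta^l$. Consider the vectors

$$y=y^*+\gamma\sum_{i=1}^hd_ia_i,\qquad0\le d_i\le D.$$

Since $DB\le N/2$, the forms (2) have absolute value at most $N$ on these vectors. No other form involves $y$. So the controller can raise or lower any digit $d_i$ at will.

It has no room to store all the digits, but it can read them when they are all less than $D$. To find $a_iy$, it makes the requests $(a_iy,c)$ for $c=-N,-N+1,\dots$ until one fires, and then undoes the firing. Each digit is a linear combination of the numbers $a_iy-a_iy^*$, with coefficients obtained from the inverse Gram matrix. It can be accumulated term by term in $O(k\log k)$ bits.

The controller counts in base $D$ through all of $\{0,\dots,D-1\}^h$, handling one digit at a time, until the final carry returns $y$ to $y^*$. This takes at least $D^h\ge\Delta^{lk}$ requests, which gives the stated gap. □

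**COROLLARY 9.** *There is a procedure with $L$ blocks, $4L+1$ scalars, $O(k)$ forms with coefficients at most $k^3$ in absolute value, range $N_0$, and gap*

$$T=\Delta^{kL(L-1)/2}=k^{(\frac14+o(1))L(L-1)k^2}.\tag{6}$$

*Proof.* Start with one scalar $s$ and the single form $s$. Repeat the request $(s,-1)$, which never fires, and signal each time. This procedure has gap 1 and range $N_0\Delta^L$. Apply Lemma 8 for $l=L-1,\dots,0$. □

## 4 Binary and bipolar sets from procedures

We now turn the procedure of Corollary 9 into an ordinary set of patterns, using only about $2k$ further coordinates.

A *register* is one coordinate in the binary case, with unit vector $g$. In the bipolar case it is a pair of coordinates, with $g=(1,-1)$. Put $\omega=gg\in\{1,2\}$. A register has *value* $r$ when the weight vector equals $rg$ on it. We use the same letter for a register and its value, and write $g_r$ for its vector.

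A non-zero vector is *admissible*, with *sign* $\sigma=\pm1$, if it equals

$$\sigma(a+g_{r_1}+\dots+g_{r_j}),$$

where the registers are distinct, and $a$ is 0 or some $a_i$ in one block.

**LEMMA 10.** *For a suitable $\gamma$, there is a finite automaton with a small number of states, acting on $L$ blocks and $k+O(\log k)$ registers from $x=0$, with the following properties. Each step is a request $(v,c)$, with $v$ admissible and $c$ small, which adds $v$ to $x$ if $vx\le c$. The next state depends on the outcome. For some small $N$, all the vectors $v$ satisfy $vx\ge-N$ at all times. Signal states are entered infinitely often, at least $T$ steps apart.*

*Proof.* Choose $b=O(\log k)$ so that every integer of absolute value at most $k^3$ is a sum of distinct powers $(-2)^i$ with $0\le i\le b$. Let $\eta$ be the vector containing four copies of each of these powers. Put $\kappa=\eta\eta$ and $\gamma=\kappa/\omega$.

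A *relation* is a 0,1 vector selecting two copies of $(-2)^i$ and one copy of $(-2)^{i+1}$. It is orthogonal to $\eta$. Modulo relations, unit vectors belonging to the same power are congruent, and passing to the next power multiplies by $-2$. So any integer vector $u$ is congruent to $u\eta$ times the first unit vector, and the coefficients in this reduction are $O(2^b\|u\|_1)$. In particular, an integer vector orthogonal to $\eta$ with small components is an integer combination of relations with small coefficients.

Represent a block $y$ by $\omega y$, and a scalar $s$ by a group of registers with values $s\eta$. Call this linear map $\Lambda$. For a form $f$ with block part $\sigma a$, select in each group registers whose entries in $\eta$ sum to $\sigma$ times the corresponding coefficient of $f$. This gives an admissible vector $v_f$ with

$$v_f(\Lambda x)=\omega(fx).$$

The vector $\Lambda\hat f-\kappa v_f$ vanishes on the blocks, and its values on each group are orthogonal to $\eta$.

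To carry out $(f,c)$, request $(v_f,\omega c)$. If this fires, fire $v_f$ another $\kappa-1$ times, and then fire relations and their negatives until the total change is $\Lambda\hat f$. Meanwhile the weight vector stays within a small distance of $\Lambda x$. So for a suitable small $N$, the threshold $N$ forces all these extra firings, and no inner product falls below $-N$.

Finally, cut the work tape into $k$ words of $O(\log k)$ bits and store each in a register. The state of the automaton holds the controller's state, the head positions, the word under the head, and the progress of the current request. The table is built into the transitions. A word is stored by counting up with $(g,N)$, and retrieved by repeating $(-g,-1)$ until it fails to fire. We enlarge $N$ to cover these registers. Internal steps use a request which never fires. □

**LEMMA 11.** *With $O(\sqrt k)$ more registers, there is a list of admissible vectors of small length, repetitions allowed, such that each pass of the cyclic algorithm performs one step of this automaton. Between passes the state is held in a register. Each vector involves $O(\sqrt k)$ registers.*

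*Proof.* A register with $|r|\le P$ is *cleared*, that is set to 0, by presenting $P+1$ copies of $g_r$, then $P+2$ copies of $-g_r$, and then $g_r$.

Let $d=\lceil\sqrt k\rceil$. We prove the following by induction, for each fixed $j$.

> Given registers $\phi,r$, a bit $\beta$ and a sign $\sigma$, there is a list of small length which, whenever $\phi\in\{0,1\}$ and $|r|<d^j$, adds $\sigma$ to $r$ if $\phi=\beta$ and has no other effect. It uses $2dj+1$ scratch registers, which are zero before and after.

For $j=0$ we have $r=0$. Let $\psi$ be the scratch register. Present $g_\phi+g_\psi$, clear $\phi$, present $g_\phi+g_\psi$ again, and clear $\psi$. If $\phi$ was 0, only the first of these two vectors fires. If it was 1, only the second fires. In both cases $\phi$ is restored. Adding $g_r$ to the appropriate vector settles the case $\sigma=1$. For $\sigma=-1$, add 1 if $\phi\ne\beta$, and then present $-g_r$.

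For the induction step take two groups of $d$ new registers. By repeated use of the hypothesis, give each register in the first group the value $-\sigma d^j$ if $\phi=\beta$, and each in the second the value $\sigma d^j$ if $\phi\ne\beta$. Present $\sigma$ times the sum of $g_r$ and the vectors of both groups. When $|r|<d^{j+1}$, this fires exactly if $\phi=\beta$. Then clear both groups.

Taking $j$ to be a large constant, we can add small constants to small registers, with or without a condition. We can also set a zero register $\phi$ to 1 exactly when $r\le c$. To do so, add $-c$ to $r$, present $g_r+g_\phi$, subtract 1 from $r$ if $\phi=1$, and add $c$ to $r$.

Number the states $0,\dots,Q-1$, with initial state 0, and keep the state in a register $q$. Let $q',\phi,\chi,r$ be further registers. Suppose that state $i$ makes the request $(v,c)$, where $v$ has sign $\sigma$, and moves to $i^+$ if it fires and to $i^-$ otherwise. We may assume that $\omega$ divides $c$. Indeed $\omega$ divides $vx$, since in the bipolar case every block has component sum zero.

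For $i=0,\dots,Q-1$ in turn, the list does the following.

1. Set $\phi=1$ if $q\le i$. If $\phi=1$, add $Q$ to $q$ and $i^-$ to $q'$.
2. Add $-\sigma c/\omega$ to $r$ if $\phi=1$, and $\sigma(N+1)$ if $\phi=0$.
3. Present $v+\sigma(g_r+g_\chi)$.
4. If $\sigma=-1$, add 1 to $\chi$. Now the bit $\chi$ tells whether the vector in step 3 fired. If it did, add $i^+-i^-$ to $q'$.
5. Clear $\phi,\chi,r$.

Step 1 gives $\phi=1$ for the current state only. For that state, the inner product in step 3 is $vx-c$. For every other state it is $vx+\omega(N+1)>0$. So exactly the required request is made, and $q'$ becomes the next state.

To end the pass, clear $q$, add 1 to $q$ for each $i\in\{0,\dots,Q-1\}$ with $q'>i$, and clear $q'$. □

**LEMMA 12.** *For every $n\ge(L+3)k$, the list of Lemma 11 can be simulated pass by pass by a binary, respectively bipolar, list in $\mathbb R^n$ of small length, in which no two vectors are equal or opposite. Every pass contains an iteration. Each weight vector in the resulting chain determines the next one, and determines whether a pass has just been completed.*

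*Proof.* Pad the list to $v_1,\dots,v_{2^b}$, where $b=O(\log k)$, with copies of the vector of an unused register. Add $b$ registers as a *clock*. The clock will run through a cyclic Gray code on $\{0,1\}^b$, starting at 0. Let $c_i=\pm g$ be its $i$th step. Just before that step we have $c_ix\le0$.

*Binary case.* Take two new unit vectors $e,e'$. On the remaining new coordinates choose distinct 0,1 vectors $\tau_i$, all with last component 1. If $v_i$ has sign $\sigma$, replace it by

$$v_i+\sigma\tau_i,\quad\sigma\tau_i,\quad-\sigma(\tau_i+e),\quad\sigma(\tau_i+e+e'),\quad-\sigma(\tau_i+e'),$$

and add $c_i$ to whichever of the last two has the same sign as $c_i$. These vectors are binary, and no two are equal or opposite.

The first fires exactly when $v_i$ would. The second fires exactly when the first does not. The other three always fire. The part of the weight vector on the new coordinates, excluding the clock, runs through

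$$0,\quad\sigma\tau_i,\quad-\sigma e,\quad\sigma(\tau_i+e'),\quad0.$$

The total change is $c_i$, plus $v_i$ if $v_i$ would fire. This part and the clock together identify $i$ and the stage reached.

*Bipolar case.* Take one more register, with vector $g$, and replace $v_i$ by

$$v_i+g,\qquad g,\qquad c_i-g.$$

Again the first fires exactly when $v_i$ would, the second fires otherwise, and the third always fires. Call the resulting list $u_1,u_2,\dots$.

On each block and each register, $u_j$ either vanishes or has components $\pm1$, and the weight vector $x$ has component sum zero. Let $\rho_j$ be 1 on the blocks and registers where $u_j$ vanishes, and 0 on the others. On the remaining coordinates let it be a $\pm1$ vector $\tau_j$, chosen so that all the $\pm\tau_j$ are distinct. Then $\rho_jx=0$. Also $\|\rho_j\|\ge\|u_j\|$, because $u_j$ vanishes on at least two blocks and has only $k'+O(\sqrt k)$ non-zero components.

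Replace $u_j$ by the two bipolar vectors $u_j+\rho_j$ and $u_j-\rho_j$. At the weight vector $2x$, neither fires if $u_jx>0$. If $u_jx\le0$, the first fires, and then so does the second, since

$$(u_j-\rho_j)(2x+u_j+\rho_j)=2u_jx+\|u_j\|^2-\|\rho_j\|^2\le0.$$

So the new list simulates the old one with doubled weights. No two of its vectors are equal or opposite. In the middle of a pair, $\tau_j$ identifies the stage reached. At other times the clock and the extra register do so. □

*Proof of Theorem 5.* Let $k=\lfloor n/(L+3)\rfloor$, and let $V$ be the list of Lemma 12. It has $n^{O(1)}$ vectors. No two are opposite, so $V^+\cap V^-=\emptyset$. The algorithm never stops, so $V$ is not separable.

Suppose that $x_{(i)}=x_{(j)}$ with $i<j$. By Lemma 12 the chain is periodic from then on, and $j-i$ iterations make up a whole number $t$ of passes, where $1\le t\le j-i$. The states of the automaton then eventually have period $t$. Signals occur infinitely often and at least $T$ steps apart, so $t\ge T$. By (6),

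$$\log(j-i)\ge\Big(\frac{L(L-1)}{4(L+3)^2}-o(1)\Big)n^2\log n.$$

Choose $L$ so that the fraction exceeds $\frac14-\varepsilon$. □

Theorems 4 and 5 prove (1). They also give the statements about the period and the first recurrence, since both are at most $i_{\rm cyc}$.

**COROLLARY 13.** *If the vectors may be presented in any order, the longest $V$-chain without a repeated vector, over all binary or all bipolar $V\subset\mathbb R^n$, has length between $n^{(1/4-o(1))n^2}$ and $n^{(1/2+o(1))n^2}$.*

*Proof.* Use Theorem 5, and count the integer points in the ball of Lemma 2. □

*Remark.* We have not determined the constant in the exponent for arbitrary orders.

## 5 Real patterns

Let $\Omega\subset\mathbb R^n$ be bounded. A map $F:\Omega\to\Omega$ is a *piecewise translation* if $F(x)-x$ depends only on which of finitely many inequalities $a_jx\le b_j$ hold, where $a_j\ne0$. By the Cycling Theorem, the passes of the cyclic algorithm follow an orbit of such a map. The converse holds in the same dimension.

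**THEOREM 14.** *Let $n\ge2$, let $F$ be a piecewise translation of a bounded set $\Omega\subset\mathbb R^n$, and let $x_0\in\Omega$. There are a list in $\mathbb R^n$ and a point $P$ such that the weight vector after $t$ passes is $P+F^t(x_0)$ for all $t\ge1$.*

*Proof.* Call a map *elementary* if it translates one closed half-space and fixes its complement. We first write $F$ on $\Omega$ as a composition of elementary maps.

Choose $e$ with all $a_je\ne0$. Take it so long that each of the functions $a_jx$ and $ex$ maps the sets $\Omega+ie$, $i\in\mathbb Z$, into disjoint intervals. We maintain a partition of $\Omega$ into pieces, translated by distinct non-negative multiples of $e$.

To split the piece lying in $\Omega+ie$ by the $j$th inequality, translate the half-space $a_jx\le b_j+i(a_je)$ by a multiple of $e$ larger than all those in use. Other pieces move rigidly or stay fixed, and the multiples remain distinct. After finitely many splits, $F(x)-x$ is constant on each piece.

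Now take the pieces in decreasing order of their multiples. Each in turn is cut off by a hyperplane orthogonal to $e$, and is translated to its image under $F$ minus $e$. Finally translate everything by $e$.

It remains to realize an elementary map $S$, which adds $c$ when $ax\le b$, on a bounded set. Fix $p\ne0$ and put $P=\lambda p$, with $\lambda$ large. For $q\ne0$ and any $q',d$, we can move from $\lambda q+x$ to $\lambda q'+x+d$ by presenting $\lambda(q''-q)$ and $\lambda(q'-q'')+d$. Here $q''\perp q$ and $\|q''\|>\|q'\|$, so both vectors fire.

Choose $u\ne0$ with $ua=0$, and $d$ with $ad=b$. Move from $P+x$ to $\lambda u+x-d$, and present

$$2\lambda a,\qquad-\lambda(a+2u),\qquad2\lambda a-c.$$

The first vector fires exactly when $ax\le b$. The second always fires. The third fires exactly when the first did not. The result is $\lambda(a-u)+S(x)-c-d$, from which we move to $P+S(x)$.

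Concatenate these lists, and put the vector $P+x_0$ in front. For large $\lambda$, that vector fires in the first pass only. □

**COROLLARY 15.** *It is undecidable whether the cyclic algorithm enters a cycle on a given list of vectors in $\mathbb Z[\sqrt2]^2$.*

*Proof.* Represent the configuration of a two-counter machine with state $q$ and counters $i,j$ by $(2q+\{i\sqrt2\},\{j\sqrt2\})$, where braces denote fractional parts. This representation is injective and bounded. One step of the machine is a piecewise translation, with halting configurations fixed. The construction of Theorem 14 is effective over $\mathbb Q(\sqrt2)$, and denominators can be cleared by scaling the whole list.

Two-counter machines are universal [Minsky, 1967]. So halting is undecidable even for machines which keep a count of the simulated steps, and therefore repeat no configuration before halting. For these, the algorithm cycles exactly when the machine halts. □

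## References

[Alon and Vu, 1997] Alon, N. and Vu, V.H., *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, vol 79, p. 133–160.

[Amaldi and Hauser, 2005] Amaldi, E. and Hauser, R., *Boundedness theorems for the relaxation method*, Math. Oper. Res., vol 30, p. 939–955.

[Block and Levin, 1970] Block, H.D. and Levin, S.A., *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc., vol 26, p. 229–235.

[Chatziafratis et al., 2019] Chatziafratis, V., Roughgarden, T. and Wang, J.R., *On the computational power of online gradient descent*, Proc. Conference on Learning Theory.

[Czerwiński et al., 2026] Czerwiński, W., Dadush, D., Ergen, E., Ghosh, A., Lasota, S. and Orlikowski, Ł., *Greedy vector balancing*, arXiv:2606.17991.

[Harks, 2026] Harks, T., *Polyhedral invariance and quantitative bounds for robust greedy dynamics*, arXiv:2609.18342.

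[Håstad, 1994] Håstad, J., *On the size of weights for threshold gates*, SIAM J. Discrete Math., vol 7, p. 484–492.

[Minsky, 1967] Minsky, M., *Computation: Finite and Infinite Machines*, Prentice-Hall.

[Minsky and Papert, 1969] Minsky, M. and Papert, S., *Perceptrons*, MIT Press.

[Sundgot and Gulliksen] Sundgot, R. and Gulliksen, T., *The perceptron algorithm*, Department of Mathematics, University of Oslo.
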